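# Finite termination of preconditioned Gauss–Seidel and AOR-type methods: the size of the preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nonzero entries a preconditioner $P$ needs if the Gauss–Seidel method for $PAx=Pb$ is to terminate in $k$ sweeps in exact arithmetic. For every nonsingular real matrix of order $n$, at most $n^2/(k+1)+4n$ real entries in suitable positions suffice. For almost every matrix, at least $\lfloor n(n+k)/(k+1)\rfloor$ are necessary, this number is exact when $k+1$ divides $n$, and every other AOR method needs at least $n^2/k-2$. For almost every matrix, the cyclic preconditioner of Wu and Huang and its banded versions, with unrestricted real weights, come within two sweeps of the optimum. For nonsingular M-matrices with no zeros next to the diagonal, bounded nonnegative weights give termination if each row has its own real relaxation factor. The proof of the last result also gives a real counterpart of Friedland's inverse eigenvalue theorems.

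## 1. Introduction

Consider the linear system
$$Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is nonsingular and $n\ge2$. Write a matrix $B$ with no zero on its diagonal as $B=D-L-U$, where $D$ is diagonal and $L$, $U$ are strictly lower and upper triangular. The AOR method of Hadjidimos [9] has the iteration matrix
$$\mathcal L_{rw}(B)=(D-rL)^{-1}[(1-w)D+(w-r)L+wU],\qquad w\ne0.\tag{1.2}$$
The Gauss–Seidel matrix is $T(B)=\mathcal L_{11}(B)$. A preconditioned method applies (1.2) to
$$PAx=Pb.\tag{1.3}$$

Many authors have chosen $P$ to perform a small part of Gaussian elimination. Milaszewicz [14] eliminated a column, Gunawardena et al. [8] the superdiagonal, and Evans et al. [5] a corner entry. Weighted versions were studied in [10, 11]. For $A$ with unit diagonal, Wu and Huang [19] combined the superdiagonal and the corner into $P=I+\hat S$, where
$$\hat S=\begin{bmatrix}0&-l_1a_{12}&&\\&\ddots&\ddots&\\&&0&-l_{n-1}a_{n-1,n}\\-l_na_{n1}&&&0\end{bmatrix}.\tag{1.4}$$
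They compared spectral radii for L-matrices, singled out Gauss–Seidel as the best method with $0\le r\le w\le1$, and left the optimum parameter open.

Such comparisons show that some elimination helps. They do not say how much elimination can be replaced by iteration. Complete elimination uses $n(n+1)/2$ entries to make $PA$ lower triangular, after which one sweep solves the system. Let $\nu_k(A)$ be the least number of nonzero entries of a real $P$ for which $k$ Gauss–Seidel sweeps solve it. Our main result (Theorems 4.2 and 4.3) is
$$\Big\lfloor\frac{n(n+k)}{k+1}\Big\rfloor\ \le\ \nu_k(A)\ \le\ \frac{n^2}{k+1}+4n.\tag{1.5}$$
The upper bound holds for **every** nonsingular $A$. The lower bound holds for almost every $A$, and is almost always attained when $k+1$ divides $n$.

Three further results address the conclusions of [19].

- For almost every $A$ and $n\ge5k(k+1)$, Gauss–Seidel needs fewer entries than any other AOR method (Theorem 4.4).
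- For fixed $0\le r\le w\le1$ and almost every $A$, the least spectral radius over all real weights in (1.4) is $1-w$. With $p$ cyclic superdiagonals, Gauss–Seidel can almost always be made to terminate in $\lceil n/p\rceil$ sweeps (Theorem 4.5).
- For every nonsingular M-matrix with unit diagonal and all $a_{i,i+1}a_{i+1,i}>0$, weights with $0\le l_ia_{i,i+1}a_{i+1,i}<1$ give termination when the relaxation factor may depend on the row (Theorem 4.8).

The closest earlier results that we know concern eigenvalue assignment. Friedland [6] showed that a complex diagonal $P$ gives $PA$ any spectrum when all principal minors of $A$ are nonzero. This yields a Richardson iteration that terminates in $n$ steps. Rosenthal and Wang [16] treated general families over algebraically closed fields and pointed out the difficulty over other fields. Nilpotent iterations are also known for domain decomposition into strips [15].

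Several of our tools come from control theory, whose use for iterative methods is surveyed in [2]. They are deadbeat feedback [13], minimal chains of singular pencils [7], and perturbation of a degenerate compensator [12, 18]. Topological degree was applied to complex inverse eigenvalue problems in [1, 6]. The case $B=I$ of our degree count corresponds to counting real factorizations of a polynomial, as in [17].

All results concern exact arithmetic. We do not claim that these preconditioners are cheaper to find than a direct solution, or that the intermediate errors stay small.

## 2. Preliminaries

We write $\rho(\cdot)$ for the spectral radius, $\operatorname{nnz}(\cdot)$ for the number of nonzero entries, and $B[J]$ for a principal submatrix.

**Definition 2.1.** A matrix $sI-N$ with $N\ge0$ and $\rho(N)<s$ is a *nonsingular M-matrix*. Its principal minors are positive.

**Definition 2.2.** $P$ is a *$k$-sweep preconditioner* for $A$ if $PA$ has no zero on its diagonal and $T(PA)^k=0$. The least $\operatorname{nnz}(P)$ over real $k$-sweep preconditioners is $\nu_k(A)$.

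Two identities follow directly from (1.2):

(E1) $\quad I-\mathcal L_{rw}(B)=w(D-rL)^{-1}B$;

(E2) $\quad r\mathcal L_{rw}(B)+(w-r)I=w(D-rL)^{-1}[(1-r)D+rU]$.

By (E1), $P$ is nonsingular whenever $\mathcal L_{rw}(PA)$ is nilpotent. Scaling the rows of $B$ leaves $\mathcal L_{rw}(B)$ unchanged, and scaling its columns changes it by a similarity.

"Almost every" refers to Lebesgue measure on $\mathbb R^{n\times n}$. The nonsingular M-matrices have nonempty interior, so such statements cover almost every M-matrix. They are invariant under row scaling, so they also hold for almost every matrix with unit diagonal.

**Lemma 2.3** (see [13]). *Let $F\in\mathbb R^{d\times d}$ and $G\in\mathbb R^{d\times p}$. If $\mathcal C=[G,FG,\dots,F^{q-1}G]$ has rank $d$, then $(F+GK)^q=0$ for some real $K$. On the open set where the first $d$ columns of $\mathcal C$ are independent, $K$ can be chosen as a smooth function of $(F,G)$.*

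**Proof.** We recall the construction. Let $g_i$ be the columns of $G$. Keep each column of $\mathcal C$ that is independent of those before it. This gives a basis $F^jg_i$, $0\le j<\kappa_i$, with $\kappa_i\le q$. For $\kappa_i>0$, let the row vector $h_i$ be the member of the dual basis corresponding to $F^{\kappa_i-1}g_i$.

Then $h_iF^jG=0$ for $j<\kappa_i-1$. The row $h_iF^{\kappa_i-1}G$ has its first nonzero entry in position $i$, so these rows are independent. Multiplying a linear relation successively by $G,FG,\dots$ shows that the rows $h_iF^j$, $j<\kappa_i$, form a basis.

Take the minimum-norm solution $K$ of the equations $h_iF^{\kappa_i-1}(F+GK)=0$. In this basis $F+GK$ is a direct sum of shifts of orders $\kappa_i$. On the stated open set the $\kappa_i$ are constant, so the construction is smooth. ∎

**Lemma 2.4** ([7]). *Let $T^k=0$ and $m_j=\dim\ker T^j-\dim\ker T^{j-1}$. Then $m_1+\dots+m_k=n$, and the complex similarity class of $T$ has dimension $n^2-\sum_j m_j^2$.*

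We also use the standard properties of Brouwer degree [4]. For a continuous map of $\mathbb R^n$ into itself that vanishes only at the origin, $\deg$ denotes its degree at $0$ on the unit ball.

## 3. The preconditioned iterative methods

We use three families of preconditioners.

**A free pattern.** Given $k\ge1$, put
$$q=k-1,\qquad p=\Big\lceil\frac n{k+1}\Big\rceil,\qquad c=\max(0,n-kp),\qquad d=n-p-c.\tag{3.1}$$
Then $c\le p$ and $0\le d\le qp$. Split the error vector as $(u,v,\xi)\in\mathbb R^p\times\mathbb R^c\times\mathbb R^d$.

For $p<j\le p+c$, columns $j,\dots,p+c$ of $A$ are independent. We can therefore choose row $j$ of $P$, with at most $p+c-j+1$ nonzero entries, so that row $j$ of $PA$ reads $(1,0,\dots,0)$ in these columns. These *middle rows* use at most $\binom{c+1}2$ entries. During a sweep they make the new $v$ a linear function $V(u,\xi)$ of the new $u$ and the old $\xi$.

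Let the last $d$ rows of $P$ form a matrix $R$ with rows $R_i$. In sweep $t$, just after $\xi_i$ is updated, the error is
$$x^{t,i}=\big(u^t,\ V(u^t,\xi^{t-1}),\ \xi^t_1,\dots,\xi^t_i,\ \xi^{t-1}_{i+1},\dots,\xi^{t-1}_d\big).\tag{3.2}$$
The Gauss–Seidel equations are $R_iAx^{t,i}=0$ for $1\le i\le d$. We collect them as
$$M\xi^t+E\xi^{t-1}+Hu^t=0.\tag{3.3}$$
Here $M$ is lower triangular and carries the last $d$ diagonal entries of $PA$. Row $i$ of $[M,E,H]$ depends linearly on $R_i$. We regard $u^t$ as a free input until the first $p$ rows of $P$ are chosen.

**Cyclic bands.** For $1\le p<n$, let $\mathcal P_p$ be the set of real matrices $I+S$ in which $s_{ij}=0$ unless $j-i\equiv1,\dots,p\pmod n$. If the entries of $A$ appearing in (1.4) are nonzero, then $\mathcal P_1$ is the family of Wu and Huang with arbitrary real weights.

**Row-wise relaxation.** Let $PA=\hat D-\hat L-\hat U$, and let $W=\operatorname{diag}(w_1,\dots,w_n)$ be nonsingular. SOR with factor $w_i$ in row $i$ has the iteration matrix
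$$I-(W^{-1}\hat D-\hat L)^{-1}PA.\tag{3.4}$$

## 4. Main results

The main difficulty in the upper bound is that (3.3) may be uncontrollable, or controllable only after many sweeps. The first lemma repairs this with at most $3d$ entries, whatever $A$ is.

**Lemma 4.1.** *Let $A$ be nonsingular and $d\ge1$. There is a real $R$ with $\operatorname{nnz}(R)\le3d$ such that $M$ is nonsingular and (3.3) can be steered from $\xi^0=0$ to any prescribed $\xi^q$.*

**Proof.** *Step 1: a starting matrix.* We first arrange that
$$\det M\ne0,\qquad\operatorname{rank}[E,H]=d.\tag{4.1}$$
Since $A$ has no zero column, the first condition holds for some $R'$ with one nonzero entry per row.

Row $i$ of $[E,H]$ is the linear form
$$(\xi,u)\mapsto R_iA\,\big(u,V(u,\xi),0,\dots,0,\xi_{i+1},\dots,\xi_d\big).$$
Since $A$ is nonsingular, a suitable $R$ makes these forms equal to $\xi_2,\dots,\xi_d,u_1$. Some $d\times d$ minor of $[E,H]$ is therefore a nonzero multilinear function of the rows of $R$. It is nonzero at some $R''$ whose rows are coordinate vectors. For all but finitely many $\tau$, the matrix $R=R'+\tau R''$ satisfies (4.1), and it has at most $2d$ nonzero entries.

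Now set $\xi^0=\xi^q=0$ and consider the linear map
$$\Theta_R:(u^1,\dots,u^q,\xi^1,\dots,\xi^{q-1})\mapsto\big(M\xi^t+E\xi^{t-1}+Hu^t\big)_{t=1}^q\in\mathbb R^{qd}.$$
If $\Theta_R$ is onto, a preimage of $(0,\dots,0,-M\eta)$ steers (3.3) to $\eta$. Its rank is at least $(q-1)d$, because $M$ is nonsingular. It therefore suffices to show that, when $\Theta_R$ is not onto, changing one entry of $R$ raises the rank and preserves (4.1).

*Step 2: a left null vector.* Let $y=(y^1,\dots,y^q)\ne0$ be a row vector annihilating the range. Then $y^tH=0$ for all $t$, and $y^tM+y^{t+1}E=0$ for $t<q$. As $M$ is nonsingular, $y^q\ne0$. By (4.1), $y^qE\ne0$. Hence also $y^{q-1}\ne0$ if $q\ge2$.

*Step 3: a right null vector.* Call a nonzero solution of (3.3) for $1\le t\le\ell$ with $\xi^0=\xi^\ell=0$ a *loop* of length $\ell$. The domain of $\Theta_R$ has dimension $qp+(q-1)d\ge qd$, so its kernel is nonzero and a loop of length $q$ exists.

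Choose a loop of least length $\ell$. Among these, choose one for which as many as possible of $x^{\ell,1},\dots,x^{\ell,d}$ vanish. Minimality gives $u^1\ne0$. Note also that, in any solution, $x^{t,i}=0$ forces $x^{t,i'}=0$ for all $i'\ge i$, and hence $\xi^t=0$. This holds because the diagonal of $M$ has no zero.

We claim that, for each $i$,
$$\sum_{t=1}^{\ell}\alpha_tx^{t,i}=0\quad\Longrightarrow\quad\alpha_1=\dots=\alpha_{\ell-1}=0.\tag{4.2}$$
Take a nontrivial relation, and let $h$ be its last index with $\alpha_h\ne0$. Extend the loop by zero to $t\le0$, and put
$$(\tilde u^t,\tilde\xi^t)=\sum_{j=1}^h\alpha_j\,(u^{t-h+j},\xi^{t-h+j}),\qquad t\le h.$$
This solves (3.3), with $\tilde\xi^0=0$, $\tilde u^1=\alpha_hu^1\ne0$ and $\tilde x^{h,i}=0$. It is thus a loop of length $h$, and so $h=\ell$.

Its vectors $\tilde x^{\ell,i},\dots,\tilde x^{\ell,d}$ all vanish. Our choice of loop then forces $x^{\ell,i}=0$. Deleting the last term therefore leaves a relation with no index as large as $\ell$. By what we have just shown, that relation is trivial. This proves (4.2).

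*Step 4: one new entry.* Delay the loop so that it ends in sweep $q$. This gives $X\in\ker\Theta_R$, whose vectors (3.2) we again call $x^{t,i}$. If $\ell\ge2$, choose $i$ with $y_i^{q-1}\ne0$. If $\ell=1$, choose $i$ with $y_i^q\ne0$. Then
$$z=\sum_{t=1}^q y^t_i\,x^{t,i}\ne0,$$
by (4.2) in the first case and because the input is nonzero in the second.

Choose $j$ with $(Az)_j\ne0$, and let $\Delta$ be the $d\times n$ matrix whose only nonzero entry is a $1$ in position $(i,j)$. Then $y\,\Theta_\Delta X=(Az)_j\ne0$, so $\Theta_\Delta X$ lies outside the range of $\Theta_R$. For small $\tau\ne0$, the range of $\Theta_{R+\tau\Delta}$ contains $\Theta_\Delta X$ and a small perturbation of a basis of the old range. The rank has increased, and (4.1) persists. At most $d$ such steps are needed. ∎

**Theorem 4.2.** *For every nonsingular $A\in\mathbb R^{n\times n}$ and every $k\ge1$,*
$$\nu_k(A)\le n\Big\lceil\frac n{k+1}\Big\rceil+3n\le\frac{n^2}{k+1}+4n.$$

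**Proof.** Use the middle rows of Section 3 and the matrix $R$ of Lemma 4.1. Lemma 2.3, applied to $F=-M^{-1}E$ and $G=-M^{-1}H$, gives $K$ with $(F+GK)^q=0$. If $d=0$, both $R$ and $K$ are absent. Take the first $p$ rows of $P$ to be
$$\Lambda\,[\,I_p,\ 0,\ -K\,]\,A^{-1},$$
where $\Lambda$ is unit lower triangular. By Gaussian elimination with column pivoting, $\Lambda$ can be chosen so that row $j$ has at least $j-1$ zeros.

The first $p$ steps of sweep $t$ solve $\Lambda u^t=\Lambda K\xi^{t-1}$. Hence $\xi^t=(F+GK)\xi^{t-1}$ and $\xi^q=0$. The result of a sweep depends only on the old $\xi$, so sweep $k=q+1$ annihilates the whole error. Since $c\le p$,
$$\operatorname{nnz}(P)\le np-\binom p2+\binom{c+1}2+3d\le np+c+3d\le np+3n.\qquad∎$$

**Remark 1.** Taking $k=n$ shows that $4n$ real entries always suffice for spectral radius zero. This includes nonsingular L-matrices for which the original iteration diverges.

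**Theorem 4.3.** *For almost every $A$, every $k$-sweep preconditioner $P$, real or complex, satisfies*
$$\operatorname{nnz}(P)>\frac{n(n+k)}{k+1}-\frac18.\tag{4.3}$$
*This remains true after any reordering of the unknowns. If $k+1$ divides $n$, then $\nu_k(A)=n(n+k)/(k+1)$ for almost every $A$.*

**Proof.** We count dimensions of complex constructible sets. Fix a nilpotent similarity class $\mathcal O$ with numbers $m=m_1,m_2,\dots,m_k$ as in Lemma 2.4, and put
$$\gamma=\binom m2+\sum_{j\ge2}m_j^2.$$
Let $\mathcal W$ be the set of pairs $(M,N)$ of $n\times n$ matrices with $M$ nonsingular, $N$ strictly upper triangular and $T=M^{-1}N\in\mathcal O$. Here $M$ need not be triangular. We choose $N$, $T$ and $M$ in turn.

- The matrix $N$ has nullity $m$. Let $j_1<\dots<j_m$ be its columns that depend on earlier columns. Column $j_t$ lies in a space of dimension $j_t-t$ instead of $j_t-1$. So $N$ has at most $\binom n2-\binom m2$ parameters.
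- The matrix $T$ has the prescribed kernel $\ker N$. Similarity acts transitively on the possible kernels, which form a Grassmannian of dimension $m(n-m)$. So $T$ has $n^2-\sum m_j^2-m(n-m)$ parameters.
- The solutions $M$ of $MT=N$ form an affine space of dimension $nm$.

Adding gives $\dim\mathcal W\le n^2+\binom n2-\gamma$.

Let $\mathcal V$ be the set of matrices $B$ with $T(B)\in\mathcal O$. Write $B=M-N$ for the Gauss–Seidel splitting. For unit upper triangular $Q$, the map $(Q,B)\mapsto(QM,QN)$ takes values in $\mathcal W$. It is injective, since the product $QM$ determines its two triangular factors. Hence
$$\dim\mathcal V\le n^2-\gamma.$$

Suppose that $PA\in\mathcal V$ and $\operatorname{nnz}(P)=s$. Scale the rows of $P$ so that each contains an entry $1$. Then $A=P^{-1}B$ lies in a set of dimension at most $(s-n)+n^2-\gamma$. If $s<n+\gamma$, this set lies in a proper algebraic subset, whose real points have measure zero. There are finitely many classes, patterns and orderings. So $s\ge n+\gamma$ for almost every $A$.

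By the Cauchy–Schwarz inequality,
$$\big(n-\tfrac12\big)^2=\Big(m-\tfrac12+\sum_{j\ge2}m_j\Big)^2\le(k+1)\Big(\tfrac12\big(m-\tfrac12\big)^2+\sum_{j\ge2}m_j^2\Big)=(k+1)\big(\gamma+\tfrac18\big).$$
This gives (4.3), and hence the lower bound in (1.5).

Finally let $n=(k+1)p$, so that $c=p$ and $d=qp$ in (3.1). Form middle row $j$ from rows $j,\dots,2p$ of $A$, and take $R=[0,0,I_d]$. This choice is possible, and has the properties in Lemma 4.1, provided certain rational functions of $A$ are nonzero.

These functions are not identically zero. To see this, take $A$ with middle rows $[0,I,0]$, and with last rows for which (3.3) reads
$$\xi^t=(\xi^{t-1}_{p+1},\dots,\xi^{t-1}_d,\,u^t).$$
The choice therefore works for almost every $A$. The construction of Theorem 4.2 now uses at most
$$np-\binom p2+\binom{p+1}2+qp=p(n+k)$$
entries, which matches (4.3). ∎

We next compare Gauss–Seidel with the other AOR methods.

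**Theorem 4.4.** *For almost every $A$, if $(r,w)\ne(1,1)$ and $\mathcal L_{rw}(PA)^k=0$, then $\operatorname{nnz}(P)\ge n^2/k-2$. This exceeds $\nu_k(A)$ when $n\ge5k(k+1)$.*

**Proof.** Scale the rows of $P$ so that $B=PA$ has unit diagonal. If $r=1$, the right side of (E2) is singular, and nilpotency forces $w=1$. So $r\ne1$.

The triple $(r,w,\mathcal L_{rw}(B))$ now determines $B$. For $r=0$ this follows from (E1). Otherwise it follows from (E2) and the uniqueness of the LU factorization of a nonsingular matrix.

By Lemma 2.4 and $\sum m_j^2\ge n^2/k$, these matrices $B$ form a set of dimension at most $2+n^2-n^2/k$. Counting parameters in $A=P^{-1}B$ as before gives the bound. The last assertion follows from Theorem 4.2. ∎

The pattern in Theorem 4.2 depends on $A$. For almost every matrix, a fixed cyclic band does nearly as well.

**Theorem 4.5.** *Let $1\le p<n$ and fix $r\in[0,1]$. The following hold for almost every $A$.*

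1. *Some $P\in\mathcal P_p$ is a $\lceil n/p\rceil$-sweep preconditioner.*
2. *Every $k$-sweep preconditioner with at most $(p+1)n$ nonzero entries has $k\ge\lceil n/p\rceil-2$.*
3. *For $r\le w\le1$ and $w\ne0$, the minimum of $\rho(\mathcal L_{rw}(PA))$, over those $P\in\mathcal P_1$ for which it is defined, is $1-w$.*

**Proof.** (1) Put $d=n-p$ and write $A=[A_1,A_2]$, where $A_1$ has $p$ columns. Assume that

(a) any $p$ cyclically consecutive rows of $A_1$ are independent.

For each $X\in\mathbb R^{n\times p}$ there is then a unique $P(X)\in\mathcal P_p$ with $P(X)A_1=X$, and it is affine in $X$. Write $P(0)A_2=\begin{bmatrix}C_0\\B_0\end{bmatrix}$, with $B_0$ of order $d$. Assume also that

(b) $B_0$ has no zero on its diagonal, and the first $d$ rows in the list $C_0,\ C_0T(B_0),\ C_0T(B_0)^2,\dots$ are independent.

These conditions say that certain rational functions of $A$ are nonzero. They hold almost everywhere once they hold for one matrix.

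To find one, take for $A_1$ a Vandermonde matrix with distinct nodes, and partition $P(0)$ into blocks of sizes $p$ and $d$. Its block $P_{22}$ is unit upper triangular. Its block $P_{12}$ is lower trapezoidal, and has nonzero diagonal entries by (a). Let $Z$ be the upper shift of order $d$, and set
$$A_2=\begin{bmatrix}0\\P_{22}^{-1}(I-Z^p)\end{bmatrix}.$$
Then $B_0=I-Z^p$ and $T(B_0)=Z^p$. The matrix $C_0=P_{12}P_{22}^{-1}(I-Z^p)$ has nonzero leading principal minors. The $d$ rows in (b) form a block upper triangular matrix whose diagonal blocks are leading principal submatrices of $C_0$. Thus (b) holds.

Now let $A$ satisfy (a) and (b). For $H\in\mathbb R^{d\times p}$, take $P=P(X)$ with $X=\varepsilon\begin{bmatrix}I\\H\end{bmatrix}$. Then
$$PA=\begin{bmatrix}I&C\\H&B\end{bmatrix}\begin{bmatrix}\varepsilon I&0\\0&I\end{bmatrix},\tag{4.4}$$
where $(C,B)$ depends smoothly on $(\varepsilon,H)$ and equals $(C_0,B_0)$ at $\varepsilon=0$.

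For $\varepsilon\ne0$ we may discard the column scaling. With $M_B$ the lower triangular part of $B$, a sweep becomes
$$u^t=-C\xi^{t-1},\qquad\xi^t=\big(T(B)+M_B^{-1}HC\big)\xi^{t-1}.$$
By Lemma 2.3, transposed, there is a smooth function $\mathcal H$ near $(C_0,B_0)$ such that the equation
$$H=\mathcal H(C,B)\tag{4.5}$$
forces $\xi^{\lceil d/p\rceil}=0$. At $\varepsilon=0$ the right side of (4.5) does not depend on $H$. The implicit function theorem therefore gives a real solution for all small $\varepsilon\ne0$. One more sweep annihilates $u$, and $\lceil d/p\rceil+1=\lceil n/p\rceil$.

(2) By (4.3), $n(n-1)<p(k+1)(n+\frac18)$. Hence $p(k+1)\ge n-1$, and so $p(k+2)\ge n$.

(3) For $r=0$, the trace of $\mathcal L_{rw}$ is $n(1-w)$, so $\rho\ge1-w$. For $r>0$, (E2) shows that the eigenvalues satisfy $\prod_j(r\lambda_j+w-r)=w^n(1-r)^n$. Hence $r\rho+w-r\ge w(1-r)$, and again $\rho\ge1-w$.

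Since $\mathcal L_{rw}=(1-w)I+w\mathcal L_{r1}$, it remains to make $\mathcal L_{r1}$ nilpotent. Use (4.4) with $p=1$, and put $\mu=r\lambda+1-r$. Obtain $B(\lambda)$ from $B$ by multiplying its diagonal by $\lambda$ and its strictly lower part by $\mu$. With $\delta=\prod_i b_{ii}$, we have
$$\delta\det(\lambda I-\mathcal L_{r1})=\lambda\det B(\lambda)-\mu\,C\operatorname{adj}(B(\lambda))\,H.$$
Every nonidentity permutation uses an entry below and an entry above the diagonal. Thus $\det B(\lambda)=\delta\lambda^{n-1}+\mu g(\lambda)$, where $g$ has degree at most $n-3$ and its coefficients are polynomials in $B$. It suffices to have
$$C\operatorname{adj}(B(\lambda))\,H=\lambda g(\lambda).$$

Comparing coefficients gives $n-1$ linear equations for $H$. For the example in (1), $B_0(\lambda)=\lambda I-Z$, and the rows of this system are the independent vectors $C_0Z^j$. So for almost every $A$ the system has a smooth solution $\mathcal H(C,B)$ near $(C_0,B_0)$. We finish by solving (4.5) as before. ∎

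**Remark 2.** The matrix $P(0)$ is singular, which a unit triangular preconditioner cannot be. This is where the proof uses the corner entry in (1.4). The resulting weights need not be nonnegative.

Theorem 4.5 says nothing about a given sparse matrix. To treat (1.4) for such matrices we use a degree formula.

Let $B$ be a real matrix of order $n$ with positive principal minors. Its Schur complements have the same property. Put $m=\lfloor n/2\rfloor$, and call $J_j=\{2j-1,2j\}$ the $j$th pair. Let $Y_j:\mathbb R^2\to\mathbb R^{2\times2}$ be continuous and semialgebraic, with $Y_j(\tau y)=\tau Y_j(y)$ for $\tau\ge0$. Set
$$Y(y)=\operatorname{diag}\big(Y_1(y_1),\dots,Y_m(y_m),y_0\big),\qquad y=(y_1,\dots,y_m,y_0)\in\mathbb R^n,$$
where the scalar $y_0$ is present only for odd $n$.

Let $\Phi(y)$ be the vector of coefficients of $1,z,\dots,z^{n-1}$ in $\det(zB+Y(y))$. For a set $\sigma$ of pairs with $j\notin\sigma$, let $B_j^\sigma$ be the $J_j$ block of the Schur complement obtained by eliminating the pairs in $\sigma$. Let $\varphi_j^\sigma(y_j)$ be the vector of coefficients of $1$ and $z$ in $\det(zB_j^\sigma+Y_j(y_j))$.

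**Lemma 4.6.** *Suppose that $\Phi$ and all $\varphi_j^\sigma$ vanish only at the origin. Then*
$$\deg\Phi=\sum_{\pi\in S_m}\ \prod_{i=1}^m\deg\varphi_{\pi(i)}^{\{\pi(1),\dots,\pi(i-1)\}}.\tag{4.6}$$
*If this number is nonzero, then for every real matrix $C$ and every real monic polynomial $f$ of degree $n$ there is a real $y$ with*
$$\det(zB+C+Y(y))=f(z)\det B.$$

**Proof.** Formula (4.6) is immediate for orders $1$ and $2$. Let $n\ge3$, and write $\Phi=(c_0,c_1,g)$ and $\varphi_j^\emptyset=(e_j,t_j)$. Entries outside the diagonal blocks contribute only multiples of $z^2$. Hence
$$c_0+c_1z\equiv(y_0+b_{nn}z)\prod_j(e_j+t_jz)\pmod{z^2},$$
where the first factor is omitted for even $n$.

Let $\zeta(y)\in\mathbb C$ be the right side evaluated at $z=\mathrm i\varepsilon$. Then $(\operatorname{Re}\zeta,\varepsilon^{-1}\operatorname{Im}\zeta)\to(c_0,c_1)$ uniformly on the unit ball as $\varepsilon\downarrow0$. For small $\varepsilon>0$ and small $\eta\in\mathbb R^{n-2}$, the map $(\zeta,g-\eta)$ therefore has the same degree as $\Phi$ on that ball.

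The function $\zeta$ vanishes exactly where $y_j=0$ for some $j\ge1$. Since $g$ is semialgebraic, we can choose $\eta$ so that $g=\eta$ has finitely many solutions on each subspace $\{y_j=0\}$, and none on the intersection of two of them.

Consider a zero with $y_j=0$. Near it, deform the nonvanishing factors of $\zeta$ to $1$, and deform $g$ to $g|_{y_j=0}$ by scaling its argument $y_j$. The zero set does not change. Moving the two coordinates $y_j$ to the front preserves orientation. So the local index is $\deg\varphi_j^\emptyset$ times the local index of $g|_{y_j=0}-\eta$.

On $\{y_j=0\}$ we have
$$\det(zB+Y)=z^2\det B[J_j]\,\det(zB'+Y'),$$
where $B'$ is the Schur complement of $B[J_j]$ and $Y'$ omits block $j$. Thus $g|_{y_j=0}$ is a positive multiple of the map $\Phi_j'$ belonging to $(B',Y')$, which inherits the hypotheses. Summing the indices gives
$$\deg\Phi=\sum_j\deg\varphi_j^\emptyset\,\deg\Phi'_j,$$
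and (4.6) follows by induction.

Finally, as $\tau\downarrow0$, the coefficients of $1,\dots,z^{n-1}$ in
$$\det(zB+\tau C+Y(y))-\tau^nf(z/\tau)\det B$$
converge to $\Phi(y)$ uniformly on the unit ball. If $\deg\Phi\ne0$, they have a common zero $y$ for small $\tau$. Then $y/\tau$ is the required point. ∎

The first consequence is a real counterpart of the theorems of [6].

**Theorem 4.7.** *Let $\mathcal Y$ consist of the real block diagonal matrices with $\lfloor n/2\rfloor$ blocks of the form $\begin{bmatrix}*&*\\ *&0\end{bmatrix}$, followed for odd $n$ by one scalar block. Let $f$ be a real monic polynomial of degree $n$.*

1. *For every real $A$, some $Y\in\mathcal Y$ gives $A+Y$ the characteristic polynomial $f$.*
2. *If $A$ is real with positive principal minors, some $Y\in\mathcal Y$ gives $YA$ the characteristic polynomial $f$.*

*Both statements fail for some $A$ and $f$ if $\mathcal Y$ is replaced by the set of all real matrices with fewer than $\dim\mathcal Y=\lfloor3n/2\rfloor$ nonzero entries.*

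**Proof.** Take $Y_j(u,v)=\begin{bmatrix}v&u\\-|u|&0\end{bmatrix}$. For $y\ne0$, the matrix $Y(y)$ is the direct sum of a nonsingular principal block and a zero block on a proper index set $J$. The coefficient of $z^{|J|}$ in $\det(zB+Y)$ is then a nonzero multiple of $\det B[J]$, so $\Phi(y)\ne0$.

Each $\varphi_j^\sigma$ has first component $u|u|$. On $u=0$, its second component is a positive multiple of $v$. It is therefore linearly homotopic to the identity, and (4.6) gives $\deg\Phi=m!$. Apply Lemma 4.6 with $(B,C)=(I,-A)$ and with $(B,C)=(A^{-1},0)$, and change the sign of $Y$.

For sharpness, take $A=0$ in (1) and $A=I$ in (2), and use the parameter count of [3]. Suppose that $f$ has at most one real root, counted with multiplicity. A real matrix with this characteristic polynomial has $h\le\lceil n/2\rceil$ irreducible diagonal blocks. A diagonal similarity makes $n-h$ entries of these blocks equal to $1$. With fewer than $\lfloor3n/2\rfloor$ nonzero entries, fewer than $n$ parameters remain. These yield only a null set of polynomials, whereas the polynomials considered have nonempty interior. ∎

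**Theorem 4.8.** *Let $A$ be a nonsingular M-matrix with unit diagonal and $a_{i,i+1}a_{i+1,i}>0$ for all $i<n$. There are weights in (1.4), with $l_n=0$ and*
$$0\le l_ia_{i,i+1}a_{i+1,i}<1\qquad(i<n),$$
*and nonzero real factors $w_1,\dots,w_n$, for which (3.4) is nilpotent.*

**Proof.** Choose $h\in\{1,2\}$ with $n-h$ even. Let $A_{11}$ be the leading block of order $h$, and put $w_i=1$ for $i\le h$. Put $l_h=0$, and put $l_1=1$ if $h=2$. This is admissible because $a_{12}a_{21}<1$. The leading block of $PA$ is then lower triangular, which settles the case $n=h$.

Otherwise group the remaining indices into pairs $(i,i+1)$. In each pair put $l_{i+1}=0$ and $s=-l_ia_{i,i+1}$, so that $P$ is block diagonal. Let $\delta_i$ denote the diagonal entries of $M=W^{-1}\hat D-\hat L$, which we treat as unknowns. Direct multiplication gives
$$P^{-1}M=\begin{bmatrix}A_{11}&0\\A_{21}&X\end{bmatrix},\qquad X=C_0+\bigoplus_{\text{pairs}}\begin{bmatrix}\delta_i-sa_{i+1,i}&-s\delta_{i+1}\\0&\delta_{i+1}\end{bmatrix},$$
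where $C_0$ is the strictly lower part of $A_{22}$. With $B=A_{22}-A_{21}A_{11}^{-1}A_{12}$, it follows that
$$\det(zA+P^{-1}M)=(z+1)^h\det A_{11}\,\det(zB+X).\tag{4.7}$$

We apply Lemma 4.6 to $B$ with
$$Y_j(u,v)=\begin{bmatrix}u&-\beta_j(\varrho-v)/2\\0&\varrho\end{bmatrix},\qquad\varrho=\sqrt{u^2+v^2}.$$
For the pair $(i,i+1)$, choose $\beta_j$ slightly below $1/|a_{i+1,i}|$. We also require that all principal minors of $QB$ be nonzero whenever $Q$ is a direct sum of blocks $\begin{bmatrix}1&s_j\\0&1\end{bmatrix}$ with $s_j\in\{0,\beta_j\}$. These minors are polynomials in $\beta$ that are positive at $\beta=0$, so almost every $\beta$ qualifies.

To check that $\Phi(y)\ne0$ for $y\ne0$, form $Q$ with $s_j=\beta_j(\varrho-v)/(2\varrho)$, taking $s_j=0$ if $\varrho=0$. Then $QY$ is diagonal and nonzero, and $\det Q=1$. Let $J$ be the set of its zero diagonal entries. Every pair meeting $J$ has $u=0$, and hence $s_j\in\{0,\beta_j\}$. The coefficient of $z^{|J|}$ in $\det(zQB+QY)$ is a nonzero multiple of $\det(QB)[J]$, which is nonzero.

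Next write $B_j^\sigma=(b_{\mu\nu})$. The first component of $\varphi_j^\sigma$ is $u\varrho$. On $u=0$, the second is
$$\varrho\, b_{11}>0\quad(v>0),\qquad\qquad\varrho\,(b_{11}+\beta_jb_{21})\quad(v<0).$$
The number $b_{11}+\beta_jb_{21}$ is a quotient of two of the minors above, so it is nonzero. If it is negative, $\varphi_j^\sigma$ is linearly homotopic to the identity and has degree $1$. If it is positive, $\varphi_j^\sigma$ omits a ray and has degree $0$. All terms of (4.6) are therefore nonnegative.

For the identity permutation, all indices below $i$ have been eliminated when the pair $(i,i+1)$ is reached. The inverse of $A[\{1,\dots,i-1\}]$ is entrywise at least $I$. Hence
$$b_{11}\le1-a_{i,i-1}a_{i-1,i}<1,\qquad b_{21}\le a_{i+1,i}<0.$$
So $b_{11}+\beta_jb_{21}<0$ for $\beta_j$ close enough to $1/|a_{i+1,i}|$, and $\deg\Phi\ge1$.

Now use Lemma 4.6 with $C=C_0+\operatorname{diag}(0,1,\dots,0,1)$ and $f=(z+1)^{n-h}$. The resulting matrix $X=C+Y(y)$ has the required form, with
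$$\delta_{i+1}=\varrho+1,\qquad s=\frac{\beta_j(\varrho-v)}{2(\varrho+1)}\in[0,\beta_j),\qquad\delta_i=u+sa_{i+1,i}.$$
Thus $l_ia_{i,i+1}a_{i+1,i}=s|a_{i+1,i}|\in[0,1)$, and $\hat D$ has positive diagonal entries $\hat d_i$.

By (4.7), all eigenvalues of $A^{-1}P^{-1}M$ equal $1$. So $M$ is nonsingular, the factors $w_i=\hat d_i/\delta_i$ are well defined and nonzero, and $I-M^{-1}PA$ is nilpotent. ∎

**Remark 3.** Theorem 4.8 covers the five-point Dirichlet Poisson matrix on a rectangle when successive grid lines are numbered in opposite directions. It proves existence only, and does not place the factors $w_i$ in $(0,2)$.

## 5. Numerical example

Let $A$ have order $3$, with unit diagonal and all other entries $-1/3$. Table 1 compares four preconditioners, and its values can be checked by hand.

**Table 1.** Preconditioned Gauss–Seidel methods.

| Preconditioner | $\operatorname{nnz}(P)$ | $\rho(T(PA))$ | Sweeps to termination |
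|---|---|---|---|
| $I$ | 3 | $(5+2\sqrt{13})/27\approx0.4523$ | none |
| (1.4) with $l=(1,1,1)$ | 6 | $1/8$ | none |
| (1.4) with $l=(3,0,1)$ | 5 | $0$ | 3 |
| $I$ with first row replaced by $(9,5,6)$ | 5 | $0$ | 2 |

In the third line, a sweep sends the error $(x_1,x_2,x_3)$ to
$$\Big(x_3-x_2,\ \frac{2x_3-x_2}3,\ \frac{2x_3-x_2}6\Big).$$
In the fourth line it sends the error to $(-x_3/4,\ x_3/4,\ 0)$. This is the construction in Theorem 4.3 with $k=2$, and it uses $n(n+k)/(k+1)=5$ entries.

## 6. Conclusion

In the worst case, termination of Gauss–Seidel in $k$ sweeps requires $n^2/(k+1)+O(n)$ preconditioner entries, uniformly in $k$. That many suffice for every nonsingular real matrix. For almost every matrix, cyclic bands with unrestricted real weights are optimal to within two sweeps, and the best weights in (1.4) give Gauss–Seidel the spectral radius zero.

An optimum defined by the spectral radius alone can therefore conceal about $n$ sweeps. Two questions remain open here: the value of $\nu_k(A)$ for particular sparse matrices, and the best weights when the growth of the intermediate errors is constrained.
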